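# Assisted Learning Without Data Sharing Needs $d^{3/2-o(1)}$ Records, Even for Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

In assisted learning, two organizations with differently distributed data train a common model. They may compute and communicate without limit, but they may not share data, and they hope to do as well as an oracle that holds both datasets. We formalize the sharing restriction as differential privacy and show that this hope fails for well-specified linear regression with $d$ Gaussian covariates and polynomially bounded condition number. A private oracle needs $\tilde O(d/\varepsilon)$ records. Every two-party $(\varepsilon,\delta)$-private protocol needs $d^{3/2-o(1)}/\varepsilon$ records, whatever the number of rounds and the length of the messages. The exponent is optimal, and it is attained by a single message containing a private covariance matrix. The main tool is an entropy inequality showing that a covariance spectrum without gaps prevents a private algorithm from revealing much about its eigenspaces, at any precision.

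## 1 Introduction

Hospitals, banks and agencies often record the same variables on different populations. A combination of covariates that varies widely in one population may hardly vary in another. Each organization then determines only part of a model, and a model that serves both populations requires both datasets.

Chen, Zhou, Ding and Zhou (2023) proposed a framework for this situation. A *learner* buys help from a *provider*. Raw data stay with their owners, rounds are expensive, and computation and communication within a round are free. Their experiments, some of which use differential privacy, come close to centralized training in about ten rounds. Their theory gives convergence to a stationary point and leaves open whether centralized performance is attainable in general under these rules.

Linear regression is the first case to settle. A classical private method publishes a noisy covariance matrix, which takes about $d^{3/2}$ records. A trusted curator needs only about $d$, because it can use the geometry of the data without publishing it. When the data are split, neither party knows the joint geometry. We ask whether unlimited interaction lets them use it anyway, and we prove that it does not.

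### 1.1 Our Contributions

We determine the sample complexity of private assisted linear regression up to a factor $d^{o(1)}$.

| Setting | Records |
|---|---|
| Trusted curator | $\tilde O(d/\varepsilon)$ suffice (Proposition 2) |
| Two parties, one message | $\tilde O(d^{3/2}/\varepsilon)$ suffice (Proposition 1) |
| Two parties, any protocol | $d^{3/2-o(1)}/\varepsilon$ are necessary (**Theorem 1**) |

The upper bounds follow from known tools, and the lower bound is our contribution. It holds when both populations have the same regression function and even when the learner's final model need not be private. To our knowledge, it is the first polynomial separation between two silos and one curator for linear regression on horizontally split data.

The usual fingerprinting argument also applies to a curator, so it cannot prove this separation alone. Communication bounds do not suffice either, since an $(\varepsilon,\delta)$-private algorithm may publish a stable subspace to high precision. We connect the two methods through an inequality that combines information bounds for two perturbations of a distribution into a bound for their commutator (Lemma 6).

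### 1.2 Related Work

**Assisted learning.** Xian et al. (2020) introduced assisted learning for parties holding different features. We use the setting of Chen et al. (2023), in which they hold different records.

**Private regression.** A curator can fit Gaussian linear models from nearly linearly many records (Liu et al., 2022; Brown et al., 2024). Estimating the covariance in relative spectral norm takes about $d^{3/2}$ (Kamath et al., 2019, 2022; Narayanan, 2023). Those lower bounds concern an output with $d^2$ entries, whereas ours has $d$.

**Distributed privacy.** Rates for private federated learning under Lipschitz or regularity assumptions are studied by Lowy and Razaviyayn (2023) and Auddy, Peng and Paul (2026). Auddy, Cai and Chakraborty (2026) treat regression with split features. McGregor et al. (2010) separated two-party from central privacy for Hamming distance. We follow their idea of bounding the information cost of a private protocol. Haghifam et al. (2026) study two-party private tests of whether one classifier fits both datasets.

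**Communication complexity.** Quadratic lower bounds for linear problems are known for one round (Arjevani and Shamir, 2015), for streaming (Dagan et al., 2019) and for exact solutions (Vempala et al., 2020). We need an interactive information bound at polynomial precision. We derive it from the correlation-testing bound of Hadar et al. (2019).

## 2 Assisted Linear Regression

### 2.1 Problem Formulation

The learner L holds $n_{\rm L}$ records and the provider P holds $n_{\rm P}$. Put $n=n_{\rm L}+n_{\rm P}$.

**Assumption 1.** Records are independent. Those of party $j$ satisfy
$$x\sim\mathcal N(0,\Sigma_j),\qquad y\mid x\sim\mathcal N(\langle x,\theta^*\rangle,1).$$
The unknown parameters obey $\kappa^{-1}I\preceq\Sigma_j\preceq\kappa I$ and $\|\theta^*\|\le\kappa$, where $\kappa=d^{60}$.

An algorithm *succeeds* if, on every such instance, its output $\hat\theta\in\mathbb R^d$ satisfies
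$$\tfrac12(\hat\theta-\theta^*)^\top(\Sigma_{\rm L}+\Sigma_{\rm P})(\hat\theta-\theta^*)\le1\tag{1}$$
with probability at least $2/3$. That is, the excess risk averaged over the two populations is at most the noise variance.

A random output is *$(\varepsilon,\delta)$-private* if replacing one record raises the probability of any event from $q$ to at most $e^\varepsilon q+\delta$.

> **Private Assisted Learning Protocols**
> 1. *No data sharing.* Each party's view is $(\varepsilon,\delta)$-private with respect to the other party's records.
> 2. *Assistance.* The parties exchange messages for any number of rounds. The learner then computes $\hat\theta$ from her own data and view.
> 3. *Unlimited resources.* Messages are finite strings of any length, and local computation is unrestricted.

The transcript $\tau$, which includes any shared coins, belongs to both views. It is therefore private with respect to all $n$ records.

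### 2.2 AssistCov for Assisted Linear Regression

> **Algorithm 1: AssistCov**
>
> **Provider P:** Send a private estimate $\hat K_{\rm P}$ of the covariance of $(x,y)$.
>
> **Learner L:** Form the empirical covariance $\hat K_{\rm L}$ of her own records. Output the minimizer of $(\theta,-1)^\top(\hat K_{\rm L}+\hat K_{\rm P})(\theta,-1)$.

**Proposition 1.** *For $\varepsilon\le1$, AssistCov succeeds with $n_{\rm L}=O(d)$ and $n_{\rm P}=\tilde O(d^{3/2}/\varepsilon)$, where $\tilde O$ hides powers of $\log(d/\varepsilon\delta)$.*

**Discussions.** This protocol looks wasteful. The provider discloses enough to generate synthetic data, although the learner wants only one vector.

### 2.3 Sample Complexity of Assisted Learning

**Theorem 1.** *There is a constant $C$ such that the following holds for all large $d$. Let $1/d\le\varepsilon\le1$ and $\delta\le n^{-3}$. Every private assisted learning protocol that succeeds under Assumption 1 has*
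$$n_{\rm L}+n_{\rm P}\ \ge\ \frac{d^{3/2}}{\varepsilon}\,\exp\!\big(-C(\log\log d)^3\big).$$

The proof is in the appendix and has three steps.

1. One approximate solution of a linear system split between the parties can decide whether two random matrices have correlation $d^{-1+o(1)}$. Deciding this reveals $d^{2-o(1)}$ bits of information.
2. We encode the system as a regression problem and add *bridge* directions whose variances decrease geometrically. These fill the gap between each party's large and small eigenvalues.
3. On such data, a private transcript reveals only about $\varepsilon^2n^2/d$ bits. Fingerprinting controls perturbations that mix neighbouring scales, and the commutator inequality extends the control to all scales.

### 2.4 Comparison of Centralized Learning and Assisted Learning

**Proposition 2.** *For $\varepsilon\le 1$, a curator holding both datasets can succeed with an $(\varepsilon,0)$-private output once $\min(n_{\rm L},n_{\rm P})\ge Cd\log d/\varepsilon$.*

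Keeping the data apart therefore costs a factor $d^{1/2-o(1)}$. The difference between the populations is essential: if $\Sigma_{\rm L}=\Sigma_{\rm P}$, the learner succeeds alone with $O(d)$ records. Unlimited computation is also essential. Against efficient adversaries, and under cryptographic assumptions, secure computation can emulate an efficient curator.

## 3 Conclusion

For Gaussian linear regression under covariate shift, interaction improves the worst-case sample size of one private covariance message by at most a factor $d^{o(1)}$. Our result concerns a single linear model for both populations and uses polynomially large condition numbers. The exact dependence on $\kappa$ and the removal of the factor $d^{o(1)}$ remain open.

## A Appendix

Throughout, $c,C$ denote positive absolute constants, $\ell=\log d$, and $d$ is large. Matrix norms are operator norms unless marked.

### A.1 Proofs of Propositions 1 and 2

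The covariance $K_j$ of $(x,y)$ has eigenvalues in $[\kappa^{-C},\kappa^C]$. The private preconditioner of Kamath et al. (2019), followed by their Gaussian-noise estimator, gives $0.9K_{\rm P}\preceq\hat K_{\rm P}\preceq1.1K_{\rm P}$ with probability $0.9$ from $\tilde O(d^{3/2}/\varepsilon)$ records. The learner obtains the same guarantee from $O(d)$ records. The two risks of $\hat\theta$ then sum to at most $2(1.1/0.9)$, while those of $\theta^*$ sum to 2. This proves Proposition 1.

For Proposition 2, use the bounded loss $1-e^{-(y-\langle x,\theta\rangle)^2/2}$. If $\theta$ has excess risk $e_j$ in population $j$, its mean loss there is $1-(2+e_j)^{-1/2}$. Take a $1/(10\kappa)$-net of the ball of radius $\kappa$, of size $e^{O(d\ell)}$, and run the exponential mechanism on the sum of the two empirical mean losses. By its utility bound and Hoeffding's inequality, the sum of the population losses is within $0.1$ of its minimum with probability $2/3$. Since $2^{-1/2}-3^{-1/2}>0.1$, both $e_j$ are at most 1. ∎

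### A.2 Preliminaries

We use the following published facts.

- **(F1)** For $a\ge b$, the singular values of a standard Gaussian $a\times b$ matrix lie within $\sqrt b+t$ of $\sqrt a$, except with probability $2e^{-t^2/2}$ (Davidson and Szarek, 2001). For $a=b$, the smallest is below $t/\sqrt a$ with probability at most $Ct$ (Edelman, 1988).
- **(F2)** Normalize the $p\times p$ Gaussian orthogonal ensemble (GOE) to have limiting semicircle law $\mu$ on $[-2,2]$. There is a constant $A_0$ such that, with probability $1-p^{-\omega(1)}$, its norm is at most 3 and its number of eigenvalues above $x$ is within $(\log p)^{A_0\log\log p}$ of $p\mu((x,\infty))$ for all $x$ (Erdős et al., 2012).
- **(F3)** Let $\gamma$ be standard Gaussian measure and $B$ a Brownian motion. For any adapted drift $u$, the law of $B_1+\int_0^1u_t\,dt$ has relative entropy at most $\frac12\mathbb E\int|u_t|^2dt$ with respect to $\gamma$. For a law $\nu$ of finite relative entropy, Föllmer's drift produces $\nu$, attains equality, and has $\mathbb Eu_t$ equal to the mean of $\nu$ (see Lehec, 2013). If $d\nu/d\gamma$ is bounded, this drift solves an equation with smooth coefficients on $[0,1)$ and so is a function of $B$.

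The first lemma is a form of the score attack of Cai et al. (2023).

**Lemma 1.** *Consider $n$ independent nondegenerate Gaussian records depending smoothly on a parameter of dimension at most $d^2$. Suppose that at some parameter value each record has Fisher matrix at most $\lambda I$. If $\tau$ is $(\varepsilon,\delta)$-private with $\varepsilon\le1$ and $\delta\le n^{-3}$, its score $s(\tau)$ there satisfies*
$$\mathbb E|s|^2\le C\lambda(\varepsilon^2n^2+d^2).$$

*Proof.* Let $S_i$ be the score of record $i$. Then $s=\mathbb E[\sum_iS_i\mid\tau]$, so $F:=\mathbb E|s|^2=\sum_i\mathbb E\langle s,S_i\rangle$.

Fix $i$ and put $f=\langle s,S_i\rangle$. Let $P$ be the joint law of $\tau$ and record $i$, and let $Q$ be the product of its marginals. Replacing record $i$ by an independent copy shows that $(P-e^\varepsilon Q)_+$ and $(Q-e^\varepsilon P)_+$ each have mass at most $\delta$. By Cauchy–Schwarz,
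$$|\mathbb E_Pf-\mathbb E_Qf|\le(2\varepsilon+\sqrt\delta)\|f\|_{L^2(Q)}+\sqrt\delta\,\|f\|_{L^2(P)}.$$
Here $\mathbb E_Qf=0$ and $\mathbb E_Qf^2\le\lambda F$. The $S_i$ are Gaussian polynomials of degree two, so Jensen's inequality and hypercontractivity give $\|f\|_{L^2(P)}\le\|s\|_4\|S_i\|_4\le9\sqrt n\lambda d^2$. Summing over $i$ yields $F\le(2\varepsilon n+1)\sqrt{\lambda F}+9\lambda d^2$. ∎

For a standard Gaussian vector $w$ and side information $W$, write
$$D(w\mid W)=\mathbb E\,\mathrm{KL}\big(\mathrm{law}(w\mid W)\,\|\,\gamma\big).$$
Further conditioning can only increase this quantity. For an orthogonal projection $\Pi$ determined by $W$, put
$$\Delta(\Pi)=D(w\mid W)-D(\Pi^\perp w\mid W),$$
where the last term uses the standard Gaussian on the range of $\Pi^\perp$. If $W=(\tau,V)$, where $V$ is independent of $w$ and determines $\Pi$, then $\Delta(\Pi)=I(\tau;\Pi w\mid\Pi^\perp w,V)$.

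**Lemma 2.** *Suppose $\mathbb E|\nabla_w\log p(w\mid W)|^2\le d^C$. Let $\Pi_1,\dots,\Pi_k$ be orthogonal projections determined by $W$, and let $\Pi_0$ project onto the eigenvectors of $\sum_{i\ge1}\Pi_i$ with eigenvalue below $\lambda$. Then*
$$D(w\mid W)\le\frac1\lambda\sum_{i\ge1}\Delta(\Pi_i)+\mathbb E|\Pi_0w|^2+C\ell\,\mathbb E\operatorname{rank}\Pi_0+1.$$

*Proof.* The first step follows Lehec's proof of the Brascamp–Lieb inequality. Given $W$, let $u$ be the Föllmer drift of the law of $w$, and put $\mathcal E(\Pi)=\frac12\mathbb E\int|\Pi u_t|^2dt$. By (F3), $D(\Pi w\mid W)\le\mathcal E(\Pi)$, with equality for $\Pi=I$. Hence $\Delta(\Pi_i)\ge\mathcal E(\Pi_i)$, and
$$\sum_{i\ge1}\Delta(\Pi_i)\ge\lambda\,\mathcal E(\Pi_0^\perp)\ge\lambda\big(D(w\mid W)-\Delta(\Pi_0)\big).$$

To bound $\Delta(\Pi_0)$, condition on $(W,\Pi_0^\perp w)$. Let $q=\operatorname{rank}\Pi_0$ and let $\mathcal J$ be the Fisher information of the conditional density of $\Pi_0w$, so that $\mathbb E\mathcal J\le d^C$. By Stam's inequality this density has differential entropy at least $\frac q2\log(2\pi eq/\mathcal J)$. Therefore
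$$2\Delta(\Pi_0)\le\mathbb E|\Pi_0w|^2+\mathbb E[q\log(\mathcal J/q)].$$
Finally, $q\log(\mathcal J/q)\le Cq\ell+\mathcal J/d^C$. ∎

Next is the version of the bound of Hadar et al. (2019) that we need.

**Lemma 3.** *Two parties hold standard Gaussian vectors $X,Y$. Under $\mathbb P_\rho$ the pairs $(X_i,Y_i)$ are independent and jointly Gaussian with correlation $\rho\in[0,1/2]$. For the transcript $\tau$ of any protocol,*
$$\mathrm{KL}(\mathbb P_0^\tau\,\|\,\mathbb P_\rho^\tau)\le3\rho^2I_{\mathbb P_0}(\tau;X,Y).$$

*Proof.* The probability of a transcript factors between the parties. So under $\mathbb P_0$ the posterior density given $\tau$ is a product $f(X)g(Y)$ of bounded densities, and $\mathbb P_\rho(\tau)/\mathbb P_0(\tau)=\mathbb E_\rho[fg]$. Let $m,m'$ be the means of $f\gamma$ and $g\gamma$, and let $S$ be the sum of their relative entropies.

Drive their Föllmer drifts $u,u'$ by $\rho$-correlated Brownian motions. These motions have maximal correlation $\rho$, so $\mathbb E\int\langle u_t,u'_t\rangle dt\ge\langle m,m'\rangle-\rho S$. By (F3), the pair of endpoints has relative entropy with respect to $\mathbb P_\rho$ at most
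$$\frac{\mathbb E\int(|u_t|^2+|u_t'|^2-2\rho\langle u_t,u_t'\rangle)\,dt}{2(1-\rho^2)}\le\frac{(1+\rho^2)S-\rho\langle m,m'\rangle}{1-\rho^2}.$$
The expectation of $\log(fg)$ at the endpoints is $S$. The variational formula for entropy therefore gives
$$\log\mathbb E_\rho[fg]\ge\frac{\rho\langle m,m'\rangle-2\rho^2S}{1-\rho^2}.$$
Average over $\tau$ under $\mathbb P_0$, using $\mathbb E\langle m,m'\rangle=\mathbb E\langle X,Y\rangle=0$ and $\mathbb ES=I(\tau;X,Y)$. ∎

### A.3 A Linear System That Detects Correlation

Set
$$\Lambda=\ell^{A_0\log\ell},\qquad p=\lfloor d/\ell^3\rfloor,\qquad\rho=100\Lambda/p.$$
The learner and provider hold $p\times p$ GOE matrices $X$ and $Y$. These are independent under $\mathbb P_0$ and entrywise $\rho$-correlated under $\mathbb P_\rho$.

**Lemma 4.** *There is a constant $C_0$ with the following property. For any integer $d_0\in[d/3,d/2]$, the parties can use shared randomness, without communicating, to construct $d_0$-dimensional subspaces $U_{\rm L},U_{\rm P}\subset\mathbb R^{2d_0+1}$ as follows. Let $T_0=[T_{\rm L},T_{\rm P}]$ consist of orthonormal bases of them.*

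*(a) With probability $1-o(1)$, every $v$ with $\frac12\le|v|\le1$ and $|T_0^\top v|\le d^{-21}$ satisfies $|v_1|\ge d^{-5}$ under $\mathbb P_\rho$, and $|v_1|<d^{-5}$ under $\mathbb P_0$.*

*(b) $T_0$ has full column rank almost surely. For each $\alpha\in[d^{-1/4},1/\ell]$, with $\mathbb P_0$-probability at least $1-1/d$, at most $\alpha d$ eigenvalues of $T_0^\top T_0$ are below $\alpha^{C_0}$.*

*Proof.* **Correlation changes a rank.** Draw a shared $E$ uniformly from $[1+\rho/5,1+\rho/4]$. Let $M=(X+Y)/\sqrt2-EI$, let $\Pi$ project onto its positive eigenspace, and put $k=\lceil p\mu([1,2])\rceil$. Under $\mathbb P_\rho$, the matrix $(X+Y)/\sqrt2$ is $\sqrt{1+\rho}$ times a GOE matrix. By (F2), with probability $1-d^{-\omega(1)}$,
$$k-C\Lambda\le\operatorname{rank}\Pi<k\ \text{ under }\mathbb P_0,\qquad\operatorname{rank}\Pi\ge k\ \text{ under }\mathbb P_\rho.$$
The randomness of $E$ gives $\|M^{-1}\|\le d^3$ except with probability $O(pd^{-3}/\rho)=o(1)$.

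**A rational approximation of $\Pi$.** We use the classical quadrature of the sign function. Let $h=1/(4\ell)$ and $t_j=e^{jh}$ for $|j|\le\lceil160\ell^2\rceil$, and put
$$f(x)=\frac12+\frac h\pi\sum_j\frac{t_jx}{x^2+t_j^2}.$$
Each summand equals $\frac12\operatorname{sign}(x)\operatorname{sech}(jh-\log|x|)$. Poisson summation gives $h\sum_{j\in\mathbb Z}\operatorname{sech}(jh-t)=\pi+O(e^{-\pi^2/h})$ uniformly in $t$. Bounding the omitted geometric tails shows that
$$|f(x)-\mathbf 1_{x>0}|\le d^{-30}\qquad\text{for }d^{-3}\le|x|\le6.$$

**The system.** Draw a shared $\Omega\in\mathbb R^{p\times k}$ with independent $\mathcal N(0,1/p)$ entries. The unknowns are $s\in\mathbb R$, $a\in\mathbb R^k$, $b\in\mathbb R^p$ and $z_j,z_j'\in\mathbb C^p$. A complex unknown or equation counts as two real ones. The learner holds the equations $z'_j=Xz_j/\sqrt2$. The provider holds
$$b=\Omega a,\qquad\frac{z_j'+(Y/\sqrt2-E-\mathrm it_j)z_j-t_jb}{1+t_j}=0,\qquad\Omega^\top\Big(\frac b2+\frac h\pi\sum_j\operatorname{Re}z_j\Big)=se_1.$$
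There are $O(d/\ell)$ equations, and one more unknown than equations. Add dummy unknowns, each set to zero by one party, until each party has $d_0$ equations. Let $U_{\rm L},U_{\rm P}$ be the spans of their coefficient vectors, with $s$ as first coordinate.

Let $A$ be the full coefficient matrix. On the event $\|X\|,\|Y\|,\|\Omega\|\le3$ we have $\|A\|\le C\ell$. Each party's rows lie in its own subspace, so $A=A'T_0^\top$ with $\|A'\|\le C\ell$.

Collect the unknowns other than $s,a$ into $z$. The system then reads $Bz=B_1a$ and $B_2z=se_1$. Its first part is solved by $z_j=t_j(M-\mathrm it_j)^{-1}b$. Substitution, together with $\|(1+t)(M-\mathrm it)^{-1}\|\le1+\|M^{-1}\|$, gives
$$\|B^{-1}\|\le C\ell(1+\|M^{-1}\|),\qquad\|B^{-1}B_1\|\le C\ell,\qquad S:=B_2B^{-1}B_1=\Omega^\top f(M)\Omega.$$

**Part (a).** For $v=(s,a,z)$ as in the statement, $|Av|\le d^{-20}$. Hence
$$|z|\le C\ell|a|+d^{-15},\qquad|Sa-se_1|\le d^{-15}.$$
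Also $\|S-\Omega^\top\Pi\Omega\|\le9d^{-30}$.

Under $\mathbb P_\rho$, (F1) gives $S\succeq d^{-4}I$ with probability $1-o(1)$. Then $\frac12\le|v|\le C\ell d^4(|s|+d^{-15})$, so $|s|\ge d^{-5}$.

Under $\mathbb P_0$, the kernel of $\Omega^\top\Pi\Omega$ is nonzero and has a rotation-invariant law. With probability $1-o(1)$ it contains a unit vector $g$ with $|g_1|\ge1/d$. Pairing $Sa-se_1$ with $g$ gives $|s|\le d^{-13}$.

**Part (b).** The matrix $f(M)$ is almost surely invertible. Given this, $\det S$ is a nonzero polynomial in $\Omega$. Thus $S$ is almost surely invertible and $A$ has full row rank.

Move the eigenvalues of $M$ in $(-\alpha,\alpha)$ to $\pm\alpha$, keeping their signs, and add this change to $Y/\sqrt2$ in the equations. By (F2), this alters $A$ by a matrix of rank $O(\ell^2\alpha p)$. Afterwards $\|B^{-1}\|\le C\ell/\alpha$, and $S$ is within $9d^{-30}$ of $\Omega^\top\Pi\Omega$.

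Since $\operatorname{rank}\Pi\ge k-\alpha p$, we can apply (F1) to the first $k-\lceil2\alpha p\rceil$ columns of $\Pi\Omega$. Except with probability $2e^{-c\alpha^2p}$, at most $\lceil2\alpha p\rceil$ eigenvalues of $\Omega^\top\Pi\Omega$ are below $c\alpha^2$. Let $Q$ project onto the corresponding eigenvectors, and add $Qa$ to the left side of the last equation.

The modified system, without the column of $s$, is square. By block elimination its inverse has norm at most $(\ell/\alpha)^C$. The modifications have total rank $O(\alpha d/\ell)$, so at most $\alpha d$ singular values of $A$ are below $(\alpha/\ell)^C$. The claim follows from $A=A'T_0^\top$ and $\alpha\le1/\ell$. ∎

### A.4 The Hard Regression Instances

We may assume $n\le d^3$, since otherwise Theorem 1 is immediate. Set
$$\sigma=d^{-25},\qquad\eta=2^{-r}\in(d^{-30}/2,\,d^{-30}],\qquad\alpha_0=\Lambda^{-3},$$
where $r$ is an integer. Let $J$ be the least odd integer exceeding $\alpha_0^{-C_0-1}$. We may assume $d=Jm$ for an integer $m$, because the fewer than $J$ surplus covariates can be generated as independent noise with coefficient zero. Put $N=d+1$ and $d_0=m(J-2r-1)/2$.

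Take the subspaces of Lemma 4 and a shared standard Gaussian $N\times N$ matrix $R$. Define
$$T=T_0\oplus I_{(2r+1)m},\qquad G=RT\in\mathbb R^{N\times d}.$$
Split the columns into $J$ blocks $G_a$ of size $m$, and give them the following positions and weights.

| Columns | Position | Weights $(\omega_{\rm L},\omega_{\rm P})$ |
|---|---|---|
| All blocks from $T_{\rm L}$ | $0$ | $(1,0)$ |
| The $2r+1$ *bridge* blocks from $I$ | $1,\dots,2r+1$ | $(1,\eta),(1,2\eta),(1,4\eta),\dots,(1,1),\dots,(2\eta,1),(\eta,1)$ |
| All blocks from $T_{\rm P}$ | $2r+2$ | $(0,1)$ |

Party $j$ generates records $(x,y)\sim\mathcal N(0,K_j/\sigma^2)$, where
$$K_j=\sum_a\omega_{j,a}^2G_aG_a^\top+\operatorname{diag}(\eta^2NI_d,\ \sigma^2)\ \succeq\ \eta^2NI.\tag{2}$$
This matrix depends only on $R$ and $U_j$, so party $j$ can sample without help.

Since (2) does not depend on the choice of orthonormal bases, we use principal vectors in the analysis: $T_{\rm L}^\top T_{\rm P}=\operatorname{diag}(\cos\phi_i)$ with $\phi_i\in(0,\pi/2]$. Then $\Gamma=T^\top T$ depends only on $\phi$. We can write
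$$G=ZB_\phi,\qquad B_\phi^\top B_\phi=\Gamma,$$
where $Z$ is a standard Gaussian $N\times d$ matrix independent of $\phi$. The matrix $B_\phi$ is the identity on bridge columns and equals $\left(\begin{smallmatrix}1&\cos\phi_i\\0&\sin\phi_i\end{smallmatrix}\right)$ on the $i$th pair of principal vectors.

Call $\phi$ *regular* if, for both $\alpha=\alpha_0$ and $\alpha=1/J$, at most $\alpha d$ eigenvalues of $\Gamma$ are below $\alpha^{C_0}$. By Lemma 4(b), this has $\mathbb P_0$-probability at least $1-2/d$.

### A.5 Private Transcripts Carry Little Information

**Proposition 3.** *Under $\mathbb P_0$, with $\varepsilon,\delta$ as in Theorem 1, every $(\varepsilon,\delta)$-private output $\tau$ computed from these records satisfies*
$$I(\tau;Z,\phi)\le e^{C(\log\ell)^3}\Big(\frac{\varepsilon^2n^2}d+d\Big)+\frac{C\ell d^2}{\Lambda^3}.$$

Fix $\phi$ until the last step of the proof. Let $b_i$ be the columns of $B_\phi$. For a pair $(i,i')$, let $g_i$ be the unit vector in their plane that is orthogonal to $b_{i'}$ and has $\langle g_i,b_i\rangle>0$. For a bridge column let $g_i=b_i$. Put $Z_a=(Zg_i)_{i\in a}$.

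Then $Z_a$ is standard Gaussian and independent of the other columns $G_{-a}$. Moreover, $G_a$ equals a function of $G_{-a}$ plus $Z_aS_a$, where $S_a$ is diagonal with entries in $(0,1]$. Let $P_b$ project onto the column span of $G_b$. For $a\ne b$, define
$$I_a=I(\tau;Z_a\mid G_{-a}),\qquad I_{ab}=I(\tau;P_bZ_a\mid G_{-a},P_b^\perp Z_a).$$
Thus $I_{ab}$ measures what $\tau$ reveals about moving block $a$ along the span of block $b$.

A perturbation $\dot K$ of a Gaussian covariance has Fisher information $\frac12\|K^{-1/2}\dot KK^{-1/2}\|_F^2$. Since $\|\omega_{j,a}K_j^{-1/2}G_a\|\le1$, a perturbation $\dot Z_a$ with $G_{-a}$ fixed has Fisher information at most
$$2\omega_{j,a}^2\|K_j^{-1/2}\dot Z_a\|_F^2\tag{3}$$
per record. The same calculation and the lower bound in (2) show that the total Fisher information of $\tau$ about $Z$ is at most $d^C$, uniformly in $Z$. Averaging out independent variables cannot increase it. This verifies the hypothesis of Lemma 2 whenever $W$ consists of $\tau$ and components of $Z$ independent of $w$.

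**Lemma 5 (neighbouring blocks).** *If the positions of $a\ne b$ differ by at most one, then $I_{ab}\le C(\varepsilon^2n^2/d+d)$.*

*Proof.* For both parties, $\omega_{j,a}^2\le4\omega_{j,b}^2+\eta^2$. By (F1), except with probability $e^{-cN}$ we have $G_bG_b^\top\succeq(N/4)P_b$, and hence $K_j\succeq N(\omega_{j,b}^2/4+\eta^2)P_b$. For $\dot Z_a$ in the range of $P_b$, the quantity (3) is then at most $32\|\dot Z_a\|_F^2/N$.

By the Gaussian logarithmic Sobolev inequality, $I_{ab}$ is at most half the expected squared score of $\tau$ with respect to $P_bZ_a$. Apply Lemma 1 with $\lambda=32/N$, and use the bound $d^C$ on the exceptional event. ∎

Moving $a$ along $b$ and moving $b$ along $c$ do not commute, and their commutator moves $a$ along $c$. The next lemma is an entropy counterpart of this fact, in the spirit of Hörmander's bracket condition.

**Lemma 6 (commutator inequality).** *If $a,b,c$ are distinct blocks and $b$ is a bridge block, then*
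$$I_{ac}\le CJ\ell\,(I_{ab}+I_{bc}+1).$$

*Proof.* **Coordinates.** Let $V$ be the $2m$-dimensional span of $G_b$ and $G_c$. Condition throughout on
$$\mathcal F=(G_{-\{a,b\}},\ P_c^\perp G_b,\ P_V^\perp Z_a).$$
This determines the splitting $V=\operatorname{span}(P_c^\perp G_b)\oplus\operatorname{span}(G_c)$. In orthonormal coordinates adapted to it, write $G_b=\binom A\xi$, and let $w\in\mathbb R^{2m\times m}$ represent $P_VZ_a$.

The matrix $A$ is determined by $\mathcal F$. Because $b$ is a bridge block, $w$ and $\xi\in\mathbb R^{m\times m}$ are independent standard Gaussian matrices given $\mathcal F$. Let $\Pi(\xi)$ project onto the span of $\binom A\xi$, and put $H=D(w\mid\tau,\xi)$. The chain rule gives
$$I_{ac}\le H,\qquad I_{ab}=H-D(\Pi(\xi)^\perp w\mid\tau,\xi),\qquad I_{bc}=D(\xi\mid\tau,w).$$

**Three copies.** Given $(\tau,w)$, draw $\Xi=(\xi_1,\xi_2,\xi_3)$ independently from the conditional law of $\xi$. Each $(\tau,w,\xi_t)$ has the law of $(\tau,w,\xi)$. Put $\Pi_t=\Pi(\xi_t)$ and $H'=D(w\mid\tau,\Xi)$. Then
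$$H\le H'\le D(w,\Xi\mid\tau)=D(w\mid\tau)+3I_{bc}\le H+3I_{bc}.$$
Also $D(\Pi_t^\perp w\mid\tau,\Xi)\ge D(\Pi_t^\perp w\mid\tau,\xi_t)=H-I_{ab}$. With $W=(\tau,\Xi)$ we obtain
$$\Delta(\Pi_t)\le I_{ab}+3I_{bc}.\tag{4}$$
As a function of $w$,
$$p(w\mid\tau,\Xi)\propto p(w\mid\tau)^{-2}\prod_{t=1}^3p(w\mid\tau,\xi_t).$$
Each factor has expected squared score at most $d^C$, so Lemma 2 applies to this $W$.

**The three spans nearly fill $V$.** Form the $m\times2m$ matrix
$$\Xi'=\Big(\frac{\xi_1-\xi_2}{\sqrt2},\ \frac{\xi_1+\xi_2-2\xi_3}{\sqrt6}\Big).$$
Put $c_0=10^{-4}$. Let $q$ count the singular values of $\Xi'$ that are at most $c_0\sqrt m$, and reset $q=0$ if $\|\Xi'\|>10\sqrt m$.

Suppose first that $\Xi$ is standard Gaussian, so that $\Xi'$ is too. The $m\times k$ matrices with orthonormal columns have a $c_0$-net in operator norm of size $(3/c_0)^{km}$. If $q\ge k$, some $O$ in this net satisfies $\|O^\top\Xi'\|_F^2\le121c_0^2km$. The left side is $\chi^2_{2km}$, so for fixed $O$ this has probability at most $(165c_0^2)^{km}$. Hence $\Pr(q\ge k)\le e^{-km}$ and $\mathbb Ee^{mq/2}\le2$.

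The actual law of $\Xi$ has relative entropy at most $D(\Xi\mid\tau,w)=3I_{bc}$. The variational formula therefore gives
$$m\,\mathbb Eq\le6I_{bc}+2.\tag{5}$$

Each $\xi_t$ is marginally standard Gaussian. So, except with probability $e^{-\Omega(m)}$, all $\|\xi_t\|\le3\sqrt m$ and the singular values of $A$ lie in $[\sqrt N/2,2\sqrt N]$. On this event take a unit vector $v=(v_1,v_2)\in V$ with $v_2$ orthogonal to the $q$ left singular vectors just counted, and put
$$\zeta^2=\sum_t|A^\top v_1+\xi_t^\top v_2|^2.$$
The two contrasts defining $\Xi'$ cancel $A^\top v_1$, so $c_0\sqrt m|v_2|\le|\Xi'^\top v_2|\le\zeta$. It follows that $\sqrt N|v_1|/2\le\zeta+3\sqrt m|v_2|\le C\zeta$. Thus $\zeta^2\ge m/C$, and
$$v^\top(\Pi_1+\Pi_2+\Pi_3)v\ge\frac{\zeta^2}{9N}\ge\frac1{CJ}=:\lambda.$$
On this event, therefore, $\sum_t\Pi_t$ has at most $q$ eigenvalues below $\lambda$.

**Conclusion.** Apply Lemma 2, with the projections acting on each of the $m$ columns of $w$. Outside an event of probability $e^{-\Omega(m)}$, the exceptional projection has rank at most $mq$ and $\|\Pi_0w\|_F^2\le q\|w\|^2\le9mq$. That event contributes $o(1)$ to the expectations. By (4) and (5),
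$$I_{ac}\le H'\le CJ(I_{ab}+I_{bc})+C\ell(I_{bc}+1).\qquad∎$$

*Proof of Proposition 3.* **All pairs of blocks.** If the positions of two blocks differ by at least two, there is a bridge block at their rounded midpoint. Starting from Lemma 5 and applying Lemma 6 through $\lceil\log_2(2r+2)\rceil=O(\log\ell)$ levels gives
$$I_*:=\max_{a\ne b}I_{ab}\le(CJ\ell)^{C\log\ell}\Big(\frac{\varepsilon^2n^2}d+d\Big).\tag{6}$$

**One block.** Let $\phi$ be regular. Apply (F1) to $d-m$ columns of $Z$. Except with probability $2e^{-cd/J^2}$, the matrix $Z$ has at least $d-m$ singular values above $c\sqrt N/J$. By regularity, $B_\phi$ has at least $d-m$ singular values of size at least $J^{-C_0/2}$. Hence $G_{-a}$ has at least $d-3m$ singular values above $\sqrt NJ^{-C}$.

With similar probability every $\|G_b\|\le3\sqrt N$, so that $\sum_{b\ne a}P_b\succeq G_{-a}G_{-a}^\top/(9N)$. This sum then has at most $3m+1$ eigenvalues below $J^{-C}$.

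Apply Lemma 2 to $w=Z_a$ and $W=(\tau,G_{-a})$, with the projections $P_b$. The exceptional projection is independent of $Z_a$ and has expected rank $O(m^2)$. Thus
$$I_a\le J^CI_*+C\ell m^2.\tag{7}$$

**All blocks.** Apply Lemma 2 to $w=Z$ and $W=\tau$, with the projections $\Pi_a:Z\mapsto Z\sum_{i\in a}g_ig_i^\top$. Knowing $\Pi_a^\perp Z$ is equivalent to knowing $G_{-a}$, so $\Delta(\Pi_a)=I_a$.

On the plane of a pair with angle $\phi_i$, the matrix $\sum_jg_jg_j^\top$ has eigenvalues $1\pm\cos\phi_i$. It therefore has the same spectrum as $\Gamma$. At threshold $\alpha_0^{C_0}$, the exceptional projection is deterministic and has rank at most $\alpha_0dN$. By (7), $Jm^2=d^2/J$ and the choice of $J$,
$$I(\tau;Z)\le\alpha_0^{-C_0}\sum_aI_a+C\ell\alpha_0d^2\le J^CI_*+C\ell\alpha_0d^2.\tag{8}$$

**The angles.** For irregular $\phi$, Lemma 2 with $\Pi_0=I$ gives $I(\tau;Z)\le C\ell d^2$. These values contribute $O(\ell d)$ on average.

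Let $\bar\phi$ be $\phi$ rounded to a grid of mesh $d^{-C}$. For covariances $K,K'\succeq\eta^2I$, the Gaussian relative entropy is at most $\|K-K'\|_F^2/\eta^4$. So for large $C$, the laws of the records at $(Z,\phi)$ and $(Z,\bar\phi)$ have expected relative entropy at most 1. The entropy of $\bar\phi$ is $O(\ell d)$, and hence
$$I(\tau;\phi)\le I(\tau;\phi\mid Z)\le C\ell d.$$
Add this to the average of (8) over $\phi$. The proposition follows from (6) and $\log J=O((\log\ell)^2)$. ∎

### A.6 Proof of Theorem 1

Take a successful private protocol. Parties holding $X$ and $Y$ generate the records of Section A.4 and run it on them. We show that the learner can then distinguish $\mathbb P_0$ from $\mathbb P_\rho$.

**The records nearly satisfy Assumption 1.** The kernel of $G^\top$ is a uniformly random line. With probability $1-o(1)$, it is spanned by a vector $(\theta^*,-1)$ with $|\theta^*|\le d$, and the singular values of $R$ lie in $[1/d,3\sqrt N]$. Both covariate covariances then lie between $\kappa^{-1}I$ and $\kappa I$.

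By (2), each record satisfies
$$y-\langle x,\theta^*\rangle=\xi-\frac{\eta\sqrt N}\sigma\langle g,\theta^*\rangle,$$
where $g$ is the standard Gaussian vector generating the isotropic part of $x$, and $\xi\sim\mathcal N(0,1)$ is independent of $(x,g)$. Deleting the last term gives an instance of Assumption 1. The relative entropy between the two laws of the whole sample is at most $n\eta^2N|\theta^*|^2/\sigma^2=o(1)$. So (1) holds with probability at least $2/3-o(1)$ under either hypothesis.

**The output solves the linear system.** Every block has weight 1 for at least one party. Hence (1) implies
$$|G^\top(\hat\theta,-1)|=|G^\top(\hat\theta-\theta^*,0)|\le2\sigma.$$
Let $\hat v$ be the unit vector in the direction of $R^\top(\hat\theta,-1)$. Then $|T^\top\hat v|\le2\sigma d\le d^{-21}$. Its bridge coordinates are therefore negligible, and its component in $\mathbb R^{2d_0+1}$ satisfies the conditions of Lemma 4(a).

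The learner announces one more bit, $\psi=\mathbf 1\{|\hat v_1|\ge d^{-5}\}$. This bit identifies the hypothesis with probability at least $2/3-o(1)$ under each of $\mathbb P_0$ and $\mathbb P_\rho$.

**Comparing the information bounds.** Apply Lemma 3 to $(\tau,\psi)$ conditionally on the shared variables $(E,\Omega,R)$, and average. Pinsker's inequality gives, under $\mathbb P_0$,
$$I(\tau,\psi;X,Y\mid E,\Omega,R)\ge\frac c{\rho^2}\ge\frac{cd^2}{\ell^6\Lambda^2}.$$
The protocol sees only the records, so $\tau$ depends on $(X,Y,E,\Omega,R)$ only through $(Z,\phi)$. The left side is thus at most $I(\tau;Z,\phi)+\log2$. Proposition 3 now yields
$$\frac{cd^2}{\ell^6\Lambda^2}\le e^{C(\log\ell)^3}\Big(\frac{\varepsilon^2n^2}d+d\Big)+\frac{C\ell d^2}{\Lambda^3}+\log2.$$
The quantity $\Lambda=e^{O((\log\ell)^2)}$ grows faster than every power of $\ell$. Every term on the right that does not involve $n$ is therefore negligible compared with the left side. We conclude that
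$$\varepsilon^2n^2\ge d^3e^{-C(\log\ell)^3},$$
which is Theorem 1. ∎
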